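\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Sing}{\mathrm{Sing}}
\newcommand{\Ws}{W_{\mathrm{sing}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\np}[1]{\lVert #1\rVert_{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adj}{adj}

\title[Limited independence and singular sign matrices]{Limited independence \\ and singular sign matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
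Let $\Sing(n,k)$ be the largest probability with which an $n\times n$ matrix of $k$-wise independent uniform signs can be singular. We prove that $\Sing(n,k)$ has order $\min(1,\sqrt{n/k})$ throughout the range $1\leq k\leq cn^2$, where $c>0$ is an absolute constant. Consequently, $k$-wise independence forces invertibility with high probability if and only if $k/n\to\infty$, and even $cn^2$-wise independence allows a singularity probability of order $n^{-1/2}$. We also prove that a second transition takes place on the quadratic scale: for every fixed $\varepsilon>0$, if $k\geq(1-\frac2\pi+\varepsilon)n^2$, then $\Sing(n,k)$ is exponentially small in $n$. This responds to a question of Heinig about the role of $k$-wise independence in the singularity problem.

\medskip\noindent
{\it Keywords:} discrete random matrices, Kac--Rice formula, $k$-wise independence, least singular value, sandwiching polynomials
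\end{abstract}

\maketitle
{\scriptsize\tableofcontents}

\section{Introduction}

If the $n^2$ entries of a matrix $A\in\{\pm\}^{[n]^2}$ are chosen by independent fair coin flips, then $A$ is rarely singular. After the work of Koml\'os \cite{Ko}, Kahn--Koml\'os--Szemer\'edi \cite{KKS}, Tao--Vu \cite{TV} and Bourgain--Vu--Wood \cite{BVW}, Tikhomirov \cite{Ti} proved that the probability is $(\frac12+o(1))^n$. A recent preprint of Hu, Song and Wu \cite{HSW} gives the asymptotic value $(2+o(1))n^22^{-n}$.

Much less is known when the coins are only partly independent. Heinig \cite{He} observed that Chio condensation turns a uniform sign matrix into a matrix with $3$-wise independent entries, and asked \cite[Section 6.1]{He} what the theory of $k$-wise independence can contribute to the singularity problem. We study this question for sign matrices themselves.

\begin{definition}[the function $\Sing$]
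A probability measure on $\{\pm\}^N$, where $\{\pm\}:=\{-1,+1\}$, is \emph{$k$-wise independent} if its projection to any $k$ coordinates is uniform. For $1\leq k\leq n^2$ let $\Sing(n,k)$ be the maximum of $\Prob_\mu[\det A=0]$ over all $k$-wise independent measures $\mu$ on $\{\pm\}^{[n]^2}$.
\end{definition}

For example, a uniformly random balanced signing of $K^{n,n}$, in the language of \cite{He}, is $3$-wise independent and has rank one. At the other end, $\Sing(n,n^2)$ is the classical singularity probability. Our results concern the range in between.

\begin{theorem}[the square root law]\label{thm:main}
There are absolute constants $c,C>0$ such that
\begin{enumerate}[label={\rm(S\arabic*)}]
\item\label{S1} $\Sing(n,k)\leq C\sqrt{n/k}$ for $1\leq k\leq n^2$,
\item\label{S2} $\Sing(n,k)\geq c\min(1,\sqrt{n/k})$ for $1\leq k\leq cn^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[the return of exponential decay]\label{thm:exp}
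For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\Sing(n,k)\leq e^{-c_\varepsilon n}$ whenever $n$ is sufficiently large and $(1-\frac2\pi+\varepsilon)n^2\leq k\leq n^2$.
\end{theorem}

Thus there are two thresholds. Koml\'os' theorem holds for all $k$-wise independent sign matrices if and only if $k/n\to\infty$. An exponential bound, as in the theorem of Kahn--Koml\'os--Szemer\'edi, requires $k$ of order $n^2$, and $k\geq0.364\,n^2$ suffices. In particular, no argument which uses only $o(n^2)$-wise independence can prove a bound of $o(n^{-1/2})$.

Extremal probabilities under $k$-wise independence were studied systematically by Benjamini, Gurel-Gurevich and Peled \cite{BGP}, and for random graphs by Alon and Nussboim \cite{AN}. For sign matrices there are results on the global spectrum and the norm \cite{SXT,ST}. We do not know of earlier estimates of $\Sing(n,k)$ comparable to the above. The closest precedent for our methods is the work of Boppana, H\aa stad, Lee and Viola \cite{BHLV}. They show that for fixed odd $m\geq3$, a small linear amount of independence permits a sum of bits to vanish modulo $m$ always, while a large linear amount equidistributes it.

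Most of the paper is devoted to \ref{S2}. By duality, we have to bound from below the mean of a polynomial of degree $k$ which majorizes the indicator of singularity. We put a weight on the singular matrices by planting an exact rational right kernel vector and an approximate left kernel vector. We then show that polynomials of degree $k$ cannot tell this weight from a smoothed version of it. A Jacobian factor, as in the Kac--Rice formula, keeps the smoothed weight below $O(\sqrt{k/n})$ times its mean on \emph{every} sign matrix. The argument does not produce an explicit $k$-wise independent measure.

\section{Definitions}

The symbols $\Prob$ and $\Ex$ refer to independent uniform signs unless another distribution is named. Throughout, $n$ is large, and $c,C>0$ denote absolute constants whose values may change. We write $|\cdot|$ for the Euclidean norm of a vector or an array, $\ip{\cdot}{\cdot}$ for the corresponding inner product, and $\lVert\cdot\rVert$ for the operator norm. For $w\in\R^N$ let $\np{w}$ be the Euclidean distance from $w$ to $\pi\Z^N$, and let $w_H$ be the restriction of $w$ to $H\subseteq[N]$. Singular values $\sigma_1\leq\sigma_2\leq\dotsb$ are listed in \emph{increasing} order. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-\ii\ip{\xi}{x}}dx$, and $\iota$ is the unit point mass at $0$. We set
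\[
r:=\lceil n/2\rceil,\qquad m:=n-r,\qquad \eta:=n^{-4},\qquad M:=n^{12}.
\]
For $v\in\R^m$, let $\bar v\in M^{-1}\Z^m$ be obtained by rounding each coordinate to a nearest multiple of $1/M$.

\begin{definition}[$B$, $X$, $E$ and $Y$]
Write $A=(B\,|\,X)$, where $B$ has $r$ columns. Let $E:=\ker B\tp\subseteq\R^n$, and let $Y\colon\R^m\to E$ be $X$ followed by the orthogonal projection onto $E$.
\end{definition}

Thus $|Yv|=\min_w|Bw+Xv|$, and $A$ is singular if $Y$ has a nontrivial kernel. The constants $\delta\in(0,\frac1{50})$ and $K\geq1$ in the next two definitions are fixed in Lemma \ref{lem:tame}.

\begin{definition}[spread vectors, tame maps]
A vector $w$ is \emph{spread} if $|w_{H^c}|\geq\delta|w|$ for every set $H$ of at most $\delta n$ coordinates. A linear map $Z$ is \emph{tame} if $\lVert Z\rVert\leq K\sqrt n$ and every $w$ with $|Zw|\leq\delta\sqrt n\,|w|$ is spread.
\end{definition}

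A vector of norm at most $\sqrt{\delta n}$ has at most $\delta n$ coordinates of modulus above $1$. Hence
\begin{equation}\label{eq:spread}
\np{w}\geq\delta|w|\qquad\text{if $w$ is spread and $|w|\leq\sqrt{\delta n}$.}
\end{equation}

\begin{definition}[good $B$]
The matrix $B$ is \emph{good} if
\begin{enumerate}[label={\rm(G\arabic*)}]
\item\label{G1} $\sigma_1(B)\geq\delta\sqrt n$ and $B\tp$ is tame, and
\item\label{G2} whenever $\theta\in E$ and all but at most $\delta n$ coordinates of $\theta$ are within $n^{-9}$ of integers, the point of $\Z^n$ nearest to $\theta$ is unique and lies in $E$.
\end{enumerate}
\end{definition}

If $B$ is good, then $\dim E=m$ and every vector of $E$ is spread.

\section{Lemmas}

We first collect the results which we quote.

\begin{lemma}[known facts]\label{lem:known}\leavevmode
\begin{enumerate}[label={\rm(K\arabic*)}]
\item\label{K1} $\Sing(n,k)$ is the minimum of $\Ex p$ over all real polynomials $p$ of degree at most $k$ with $p\geq0$ on all sign matrices and $p\geq1$ on the singular ones.
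\item\label{K2} $(\Ex q^2)^{1/2}\leq e^d\,\Ex|q|$ for real polynomials $q$ of degree at most $d$ on $\{\pm\}^N$.
\item\label{K3} For $x\geq C\sqrt n$, a uniform sign matrix with at most $n$ rows and columns has norm above $x$ with probability at most $e^{-cx^2}$.
\item\label{K4} For $1\leq j\leq N$ and $x>0$, a uniform $N\times(N-j+1)$ sign matrix has $\sigma_1\leq xj/\sqrt N$ with probability at most $(Cx)^j+e^{-cN}$.
\item\label{K5} For all but an $e^{-cn}$ fraction of the $n\times(n-1)$ sign matrices, and all $x>0$, a uniform sign vector is within distance $x$ of the column span with probability at most $Cx+e^{-cn}$.
\item\label{K6} $\Prob[\sqrt n\,\sigma_1(A)\leq x]=(1+o(1))x+O(e^{-cn})$ if $x=x(n)\to0$.
\item\label{K7} Let $\xi_1,\dots,\xi_n$ be independent, each lying in any interval of length $2\rho$ with probability at most $q$. If $P$ is an orthogonal projection of rank $m$, then $|P\xi|\leq\rho\sqrt m$ has probability at most $(Cq)^m$.
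\end{enumerate}
\end{lemma}
\begin{proof}[Comments]
Item \ref{K1} is linear programming duality \cite[Proposition 4]{BGP}, and \ref{K2} is \cite[Theorem 9.22]{OD}. Items \ref{K3} and \ref{K4} are \cite[Proposition 2.3, Theorem 1.1]{RV09}. Item \ref{K5} is from \cite{RV08}; see also \cite[Theorems 5.5, 5.6]{SSS}. Item \ref{K6} is \cite[Corollary 1.3]{SSS}, and \ref{K7} is \cite[Corollary 1.4]{RV15}.
\end{proof}

The next two lemmas say when a character $e^{\ii\ip{\Xi}{x}}$ is invisible to low-degree polynomials, and when its mean is determined by limited independence.

\begin{lemma}[invisible characters]\label{lem:invisible}
If $q$ is a real polynomial of degree at most $d$ on $\{\pm\}^N$ and $\Xi\in\R^N$, then $|\Ex\, q(x)e^{\ii\ip{\Xi}{x}}|\leq e^{2d-\np{\Xi}^2/8}\,\Ex|q|$.
\end{lemma}
\begin{proof}
We have $e^{\ii\ip{\Xi}{x}}=\prod_j(\cos\Xi_j+\ii x_j\sin\Xi_j)$. So the Fourier weight of this function is distributed over the degrees like a sum of independent Bernoulli variables with means $\sin^2\Xi_j$. The weight in degrees at most $d$ is therefore at most
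$\exp(d-(1-e^{-1})\sum_j\sin^2\Xi_j)\leq\exp(d-\np{\Xi}^2/4)$.
Now apply the Cauchy--Schwarz inequality and \ref{K2}.
\end{proof}

\begin{lemma}[fooled characters]\label{lem:fooled}
Fix $\varepsilon>0$ and let $N$ be large. If $\mu$ is $k$-wise independent on $\{\pm\}^N$ and $\sum_j(1-|\cos\Xi_j|)\leq k-\varepsilon N$, then
$|\Ex_\mu e^{\ii\ip{\Xi}{x}}-\Ex e^{\ii\ip{\Xi}{x}}|\leq e^{-\varepsilon^2N/10}$.
\end{lemma}
\begin{proof}
Adding $\pi$ to $\Xi_j$ only changes a sign, so assume $|\Xi_j|\leq\pi/2$. Put $\ell:=\frac12\ip{\Xi}{x}$ and $g_t:=e^{\ii t\ell}$ for $0\leq t\leq1$. Let $q_t$ be the part of $g_t$ of degree at most $D:=\lfloor k/2\rfloor-1$. Since $\sum_j\sin^2(t\Xi_j/2)\leq(k-\varepsilon N)/2$, Hoeffding's inequality shows that the part of $g_t$ of degree at least $D$ has uniform $L^2$-norm at most $\rho:=e^{-\varepsilon^2N/5}$.

Let $e_t:=\partial_tq_t-\ii\ell q_t$. Multiplication by $\ell$ shifts degrees by $\pm1$. Hence $e_t$ is the degree $D$ part of $\ii\ell g_t^{=D+1}$ minus the degree $D+1$ part of $\ii\ell g_t^{=D}$. As $|\ell|\leq N$, and $|e_t|^2$ has degree at most $k$, we get $\Ex_\mu|e_t|^2=\Ex|e_t|^2\leq(2N\rho)^2$. From $q_0=1$ and $\partial_t(e^{-\ii t\ell}q_t)=e^{-\ii t\ell}e_t$ we obtain the pointwise bound $|q_1-g_1|\leq\int_0^1|e_t|\,dt$. So under both measures the means of $g_1^2=e^{\ii\ip{\Xi}{x}}$ and $q_1^2$ differ by $O(N\rho)$. Finally, $\Ex_\mu q_1^2=\Ex q_1^2$.
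\end{proof}

We turn to properties of random sign matrices.

\begin{lemma}[tameness]\label{lem:tame}
For suitable $\delta$ and $K$, with probability at least $1-e^{-cn}$, condition \ref{G1} holds and both $A$ and $Y$ are tame. The assertion about $A$ needs only $n\lceil n/3\rceil$-wise independence.
\end{lemma}
\begin{proof}
Applying \ref{K3} to three blocks of columns gives $\lVert A\rVert\leq K\sqrt n$. Apply \ref{K4} and a union bound over the sets $H$ of at most $\delta_0n$ columns, with $\delta_0$ small. This shows that all submatrices $A_H$, $(B\tp)_H$ and $(B\,|\,X_H)$ have $\sigma_1\geq c\sqrt n$. Hence each $Z\in\{A,B\tp,Y\}$ satisfies $|Zw|\geq c\sqrt n\,|w_H|-K\sqrt n\,|w_{H^c}|$ for all such $H$ and all $w$. This implies tameness for small $\delta$.
\end{proof}

Pigeonhole arguments related to the following one appear in \cite{AR}.

\begin{lemma}[rounding]\label{lem:good}
$B$ is good with probability at least $1-e^{-cn}$.
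\end{lemma}
\begin{proof}
It remains to check \ref{G2}. As in Chio condensation, pass to the matrix $B'$ with entries $\frac12(b_{ij}-b_{ir})$, $j<r$. Given the last column of $B$, the rows of $B'$ are independent, and each is a fixed sign times a uniform $\{0,1\}$-vector.

For $i\in H\subseteq[n]$ with $|H|\leq\delta n$, let $\mathcal K$ be the set of $x\in\Z^{r-1}\cap[-n,n]^{r-1}$ annihilated by the rows of $B'$ in $H\setminus\{i\}$. Since $(n+1)^{n/5}>(n^2+1)^{\delta n}$, the pigeonhole principle shows that any $\lceil n/5\rceil$ coordinates support a nonzero element of $\mathcal K$, hence a primitive one. So for every prime $q$, the span of $\mathcal K$ modulo $q$ has dimension greater than $r-1-\lceil n/5\rceil\geq n/4$. A subspace of codimension $d$ contains at most a $2^{-d}$ fraction of the $\{0,1\}$-vectors (Odlyzko's observation \cite{Od}). Thus row $i$ annihilates $\mathcal K$ modulo $q$ with probability at most $2^{-n/4}$. The integers $(B'x)_i$ with $x\in\mathcal K$ have modulus at most $n^2$. By a union bound over $H$, $i$ and $q\leq n^2$, with probability at least $1-e^{-cn}$ their greatest common divisor is $1$ for all $H$ and $i$.

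Assume this. Let $\theta$ be as in \ref{G2}, with exceptional set $H$, and let $i\in H$. Since $\ip{\theta}{B'x}=0$, the number $\theta_i(B'x)_i$ is within $n^{-6}$ of an integer for every $x\in\mathcal K$. One $x$ with $(B'x)_i\neq0$ shows that $\theta_i$ is within $n^{-6}$ of a reduced fraction $a/b$ with $1\leq b\leq n^2$. Then for every $x\in\mathcal K$ the number $\frac ab(B'x)_i$ is within $2n^{-4}<1/b$ of an integer, so $b$ divides $(B'x)_i$. Hence $b=1$. Thus all coordinates of $\theta$ are within $n^{-6}$ of those of some $z\in\Z^n$. The entries of $B\tp z$ are integers of modulus at most $n^{-5}$, so $z\in E$.
\end{proof}

The next proof adapts the net argument of Rudelson and Vershynin \cite{RV08,RV09}.

\begin{lemma}[almost null vectors are unstructured]\label{lem:lcd}
There is $\alpha_0>0$ such that, with probability at least $1-e^{-cn}$, every $w\in\R^m$ with $\sqrt{\delta n}\leq|w|\leq n^6$ and $|Yw|\leq\alpha_0n$ satisfies $\np{w}>\alpha_0\sqrt n$.
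\end{lemma}
\begin{proof}
Fix a good $B$ and let $\alpha_0<\delta^{3/2}$. Call $w$ \emph{critical} if $\sqrt{\delta n}\leq|w|\leq n^6$, $\np w\leq\alpha_0\sqrt n$, and
\[
\np{aw}\geq\min(\delta|aw|,\alpha_0\sqrt n)\qquad\text{for all }|a|\leq1 .
\]
If $Y$ is tame, then every counterexample is spread, and by \eqref{eq:spread} a shortest counterexample is critical.

For $D\geq\sqrt{\delta n}$ consider the critical vectors with norm in $[D,2D]$. They have at most $(CD/\sqrt n)^m$ different nearest points in $\pi\Z^m$. For each such point choose one of the corresponding critical vectors. If $Y$ is tame and a shortest counterexample has norm in $[D,2D]$, then one of the chosen vectors $w'$ satisfies $|Yw'|\leq(1+2K)\alpha_0n\leq\rho\sqrt m$, where $\rho:=6K\alpha_0\sqrt n$.

By Esseen's inequality, a coordinate of $Xw'$ lies in a given interval of length $2\rho$ with probability at most
\[
C\rho\int_{|a|\leq1/\rho}e^{-\np{aw'}^2/2}\,da\leq C\rho/D+Ce^{-\alpha_0^2n/2}\leq C\alpha_0\sqrt n/D .
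\]
By \ref{K7}, the total probability for this $D$ is at most $(C\alpha_0)^m$, with $C$ independent of $\alpha_0$. Choose $\alpha_0$ small and sum over $O(\log n)$ values of $D$.
\end{proof}

\begin{lemma}[nearly singular matrices]\label{lem:near}
There are constants $c_1,C_1>0$ such that the following holds with probability at least $\eta/4$. The matrix $B$ is good, $Y$ is tame and has the property in Lemma \ref{lem:lcd}, and
\[
\eta/2\leq\sqrt n\,\sigma_1(Y)\leq C_1\eta,\qquad \sigma_j(Y)\geq c_1j/\sqrt n\quad(2\leq j\leq m).
\]
We call such matrices $A$ \emph{nearly singular}.
\end{lemma}
\begin{proof}
By \ref{K6}, the event $\eta/2\leq\sqrt n\,\sigma_1(A)\leq\eta$ has probability $(\frac12+o(1))\eta$. Let $A^{(i)}$ be $A$ without column $i$. Let $\mathcal B_i$ be the event that $\sigma_{j-1}(A^{(i)})<c_1j/\sqrt n$ for some $j\geq2$. By the minimax principle, $\sigma_{j-1}(A^{(i)})$ is at least the least singular value of the first $n-j+1$ columns of $A^{(i)}$. So \ref{K4} gives $\Prob[\mathcal B_i]\leq Cc_1^2+ne^{-cn}$.

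Suppose that $A$ is tame, that $\sigma_1(A)\leq\eta/\sqrt n$, and that $\sigma_j(A)<c_1j/\sqrt n$ for some $j\geq2$. By interlacing, all $\mathcal B_i$ occur. A unit singular vector for $\sigma_1(A)$ is spread, so at least $\delta n$ of its coordinates have modulus at least $\delta/\sqrt n$. For each such coordinate $i$, column $i$ is within $\eta/\delta$ of the span of $A^{(i)}$. By \ref{K5} and Markov's inequality, this situation has probability at most $C\eta\,\Prob[\mathcal B_1]+Ce^{-cn}$, which is at most $\eta/8$ for small $c_1$.

It remains to pass from $A$ to $Y$, assuming the conclusions of Lemmas \ref{lem:tame}--\ref{lem:lcd}. The minimizer $w$ in $|Yv|=\min_w|Bw+Xv|$ is linear in $v$, so $\sigma_j(Y)\geq\sigma_j(A)$ by the minimax principle. If $(w,v)$ is a unit singular vector for $\sigma_1(A)$, then $\delta\sqrt n\,|w|\leq\sigma_1(A)+K\sqrt n\,|v|$. Thus $|v|\geq c$, and $\sigma_1(Y)\leq C_1\sigma_1(A)$.
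\end{proof}

\section{Understanding a planted weight}

In this section $B$ is good. Let $\gamma$ and $\tilde\gamma$ be the centred Gaussian densities on $E$ with covariances $\eta^2I$ and $(1+\frac1n)^2\eta^2I$.

\subsection{The planted vectors}

\begin{definition}[$\cU$ and $\cV$]
Let $\cU:=\{u\in E\colon\sqrt n\leq|u|\leq3\sqrt n\}$ and $R:=5C_1$. Let $\cV$ be the set of $v\in\R^m$ such that $\sqrt n\leq|v|\leq R\sqrt n$, the vector $\bar v$ is spread, and
\begin{equation}\label{eq:generic}
\np{a\bar v}\geq\alpha\sqrt n\,\min(|a|,1)\qquad\text{for all }|a|\leq\pi M/2 .
\end{equation}
\end{definition}

Neither set depends on $X$. The constant $\alpha>0$ is fixed by the next lemma.

\begin{lemma}[$\cV$ is large enough]\label{lem:V}
For small enough $\alpha$ the following holds. Let $A$ be nearly singular, let $y$ have density $\gamma$, and put $v:=Y^{-1}y$. With probability at least $c$, we have $v\in\cV$, and the coordinates of $v$ in a right singular basis of $Y$ satisfy $v_1\geq\sqrt n$ and $\sum_{j\geq2}v_j^2\leq C\eta^2n^2$.
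\end{lemma}
\begin{proof}
In singular bases, $v_j=y_j/\sigma_j(Y)$. With probability at least $c$ we have $C_1\eta\leq y_1\leq2C_1\eta$ and $|y|\leq\eta\sqrt n$. This gives the claims about the coordinates and the norm of $v$. It also gives $|Y\bar v|\leq2\eta\sqrt n$, so $\bar v$ is spread. By \eqref{eq:spread} and Lemma \ref{lem:lcd}, condition \eqref{eq:generic} then holds for $|a|\leq a_0:=\alpha_0\sqrt n/(2\eta)$.

It suffices to show that, without any conditioning, \eqref{eq:generic} holds for all $a\in[a_0,\pi M/2]$ with probability $1-o(1)$. We return to standard coordinates. The covariance of $v$ is at least $\rho^2I$, where $\rho:=\eta/(K\sqrt n)$. After conditioning on an independent Gaussian summand, the $v_j$ are therefore independent Gaussians of variance $\rho^2$. Fix $a$, and put $\alpha_1:=\alpha_0/(24K)$ and $l:=\lceil3\alpha_1M/a\rceil$. Then $l/M\leq\rho/2$ and $3\alpha_1\leq al/M\leq\pi/2$. Translation by $l/M$ changes the law of $v_j$ by at most $0.2$ in total variation. It also maps the event $\np{a\bar v_j}\leq\alpha_1$ to a disjoint event. So this event has probability at most $0.6$. By Hoeffding's inequality, $\np{a\bar v}\geq\alpha_1\sqrt{m/3}$ with probability at least $1-e^{-cn}$. Take a union bound over a grid of values of $a$ with mesh $1/n$. Since $|\bar v|\leq n$ with probability $1-o(1)$, the bound extends to all $a$ with a loss of at most $1$.
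\end{proof}

The lattice $\Z^n\cap E$ has the same covolume as $\Z^n\cap E^\perp$, and this is at most $n^{n/2}$ by Hadamard's inequality. Let $\Omega\subseteq E$ be the Voronoi cell of $0$ in the lattice $\pi M(\Z^n\cap E)$. Then $\vol(\Omega)\leq n^{Cn}$, and $\Omega$ contains the ball of radius $M$ in $E$.

\begin{lemma}[frequencies cannot cancel]\label{lem:freq}
There is an absolute constant $\beta\in(0,\frac12)$ with the following property. Let $u\in\cU$, $v\in\cV$, $\theta\in\Omega$ and $\varphi\in[-\beta,\beta]^m$, with $|\ip{\varphi}{\bar v}|\leq5\sqrt n$. Then $\Xi:=\theta\bar v\tp+u\varphi\tp$ satisfies
\[
\np{\Xi}^2\geq\min\bigl(cn^2,\ cn(|\theta|^2+|\varphi|^2)-Cn\bigr).
\]
\end{lemma}
\begin{proof}
The constants $C$ in this proof do not depend on $\beta$.

\textsl{Step 1: rows.} Let $\theta'$ be the coordinatewise reduction of $\theta$ modulo $\pi M$ to $[-\pi M/2,\pi M/2]$. Then $\theta_i\bar v\equiv\theta_i'\bar v$ modulo $\pi$. Put
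\[
H_1:=\{i\colon|u_i|>5/\sqrt\delta\},\qquad H_2:=\{i\notin H_1\colon|\theta_i'|>\sqrt\beta\}.
\]
We have $|H_1|\leq\delta n/2$. For $i\in H_2$ and small $\beta$, \eqref{eq:generic} shows that row $i$ of $\Xi$ has distance at least $\alpha\sqrt{\beta n}-5\beta\sqrt{n/\delta}\geq\frac12\alpha\sqrt{\beta n}$ from $\pi\Z^m$. So we are done if $|H_2|\geq\delta n/2$. Otherwise \ref{G2} applies to $\theta/(\pi M)$ and gives $\theta-\theta'\in\pi M(\Z^n\cap E)$. Then $\theta'$ lies in $E$ and is spread. Since $\theta\in\Omega$,
\[
|\theta|\leq|\theta'|\leq\sqrt{\beta n}/\delta .
\]

\textsl{Step 2: columns.} Let $S:=\{j\colon|\bar v_j||\theta|>\frac12\sqrt{\delta n}\}$. For small $\beta$ we have $|S|\leq C|\theta|^2\leq\delta n$. Let $v'$, $\varphi'$ and $Z$ be the restrictions of $\bar v$, $\varphi$ and $\Xi$ to the columns outside $S$. Each column of $Z$ lies in $E$ and has norm at most $\frac12\sqrt{\delta n}+3\beta\sqrt n\leq\sqrt{\delta n}$. By \eqref{eq:spread}, $\np{\Xi}\geq\delta|Z|$.

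Since $\bar v$ is spread, $|v'|\geq\delta\sqrt n/2$. Moreover
\[
|\ip{\varphi'}{v'}|\leq5\sqrt n+\beta\sqrt{|S|}\,|\bar v|\leq5\sqrt n+C\beta\sqrt n\,|\theta| .
\]
Hence, for small $\beta$,
\[
|Z|\geq\frac{|Zv'|}{|v'|}\geq|\theta||v'|-\frac{|u|\,|\ip{\varphi'}{v'}|}{|v'|}\geq\frac\delta4\sqrt n\,|\theta|-C\sqrt n .
\]
Finally, $|u||\varphi'|\leq|Z|+|\theta||\bar v|$ and $|\varphi|\leq|\varphi'|+C|\theta|$. Altogether $\sqrt n(|\theta|+|\varphi|)\leq C|Z|+C\sqrt n$, which proves the lemma.
\end{proof}

\subsection{The weight and its smoothings}

Let $\omega\colon\R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$, supported in $[-2,2]$, and such that $|\omega^{(j)}|\leq(Cn)^j$ for $j\leq n$. To obtain it, convolve the indicator of $[-\frac32,\frac32]$ with $n$ copies of a smooth even probability density scaled to $[-\frac1{2n},\frac1{2n}]$. Let $\omega_0$ be the function obtained for $n=1$. Suppose that $n\leq k\leq c_*n^2$ and put $T:=C_*\sqrt k$. The constants $C_*\geq1$ and $c_*>0$ are chosen in the proof of \ref{W2} below.

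\begin{definition}[the kernels $\psi$, $h$, $G$ and $F$]\leavevmode
\begin{enumerate}[label={\rm(\arabic*)}]
\item $\psi(s):=\frac T{2\pi}\hat\omega(Ts)(1-\cos4Ts)$ and $h(t):=\sqrt n\,\hat\omega(\sqrt n\,t)^2$.
\item $G$ is the density on $\R^m$ of an independent sum $z=z'+z''$. The coordinates of $z'$ are independent, with density proportional to $\hat\omega_0(\beta x/4)^2$, and $z''$ is centred Gaussian with covariance $\beta^{-2}I$.
\item $F:=\gamma*\nu$. In an orthonormal basis of $E$, the signed measure $\nu$ is $\nu_1^{\otimes m}$, where $\hat\nu_1(\xi):=1+\omega_0(\xi/n)(e^{\eta^2\xi^2/2}-1)$.
\end{enumerate}
\end{definition}

We have $\hat\psi(\xi)=\omega(\frac\xi T)-\frac12\omega(\frac\xi T-4)-\frac12\omega(\frac\xi T+4)$ and $\hat h(\xi)=2\pi(\omega*\omega)(\xi/\sqrt n)$. Therefore
\begin{equation}\label{eq:kernels}
\begin{gathered}
\hat\psi=1\text{ on }[-T,T],\qquad \operatorname{supp}\hat h\subseteq[-4\sqrt n,4\sqrt n],\qquad \operatorname{supp}\hat G\subseteq[-\beta,\beta]^m,\\
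|\hat\psi^{(j)}|,\ |\hat h^{(j)}|\leq C(C\sqrt n)^j\qquad(0\leq j\leq n).
\end{gathered}
\end{equation}
Also $h\geq0$, $\int h\leq C$, and $h(t)\geq\sqrt n$ for $|t|\leq1/(4\sqrt n)$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\int|\psi(s)|\,|s|^{-1}ds\leq CT$.

The compactly supported function $x\mapsto\hat\nu_1(nx)-1$ has $C^2$-norm $O(\eta^2n^2)$. Hence $\nu_1-\iota$ has total variation $O(\eta^2n^2)$, and $\nu-\iota$ has total variation $O(\eta^2n^3)=O(\eta/n)$. In particular
\begin{equation}\label{eq:Fhat}
\hat F(\theta)=1\text{ for }|\theta|\leq n,\qquad|\hat F(\theta)|\leq2e^{-\eta^2|\theta|^2/2}\text{ for all }\theta .
\end{equation}
For $|e|\leq\eta n^{-6}$, differentiating $\gamma$ gives $|\gamma(y+e)-\gamma(y)|\leq C\sqrt n\,n^{-6}\tilde\gamma(y)$. For every $X$ we have $\lVert Y\rVert\leq n$, and hence $|Y(\bar v-v)|\leq\eta n^{-6}$. So there is a positive measure $\varrho$ on $E$, of mass $O(\eta/n)$, such that for all $X,v,s,u$,
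\begin{equation}\label{eq:F}
|F(Y\bar v-su)-\gamma(Yv-su)|\leq(\tilde\gamma*\varrho)(Yv-su).
\end{equation}

\begin{definition}[the weights]
Let $J(\lambda):=v\tp\adj(Y\tp Y-\lambda I)\,v$. For a function $\Phi$ on $E$ and $\chi\in\{\iota,\psi(s)\,ds\}$ define a function of $X$ by
\[
W[\Phi,\chi]:=\int_{\cV}\int_{\cU}\int_\R\int_\R\Phi(Y\bar v-su)\,G(Y\tp u-tv)\,J(st)\,h(t)\,dt\,\chi(ds)\,du\,dv .
\]
Put $\Ws:=W[\Lambda\mathbf 1_{\{0\}},\iota]$, where $\Lambda:=(2\pi)^{-m}\vol(\Omega)$.
\end{definition}

The factor $J$ is a polynomial of degree less than $2m$ in $X$. Its purpose is to make the following bounds hold without any assumption on $Y$.

\begin{lemma}[a uniform Kac--Rice bound]\label{lem:KR}
Let $\Phi$ be a translate of $\gamma$ or $\tilde\gamma$. For every linear map $Y\colon\R^m\to E$ and all real $s,t$,
\[
\int_{\cV}\int_{\cU}\Phi(Yv-su)\,G(Y\tp u-tv)\,|J(st)|\,du\,dv\leq
\begin{cases}Cn^{3/2}/|s|&\text{if }s\neq0,\\ Cn^2/\eta&\text{if }s=0.\end{cases}
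\]
\end{lemma}
\begin{proof}
By continuity in $Y$ we may assume that $\Delta:=\min_j|\sigma_j^2-st|>0$, where $\sigma_j=\sigma_j(Y)$. In singular bases substitute
\[
y_j=\sigma_jv_j-su_j,\qquad z_j=\sigma_ju_j-tv_j .
\]
The Jacobian is $\prod_j|\sigma_j^2-st|$. So the integral equals
\begin{equation}\label{eq:KR}
\Ex_{y,z}\Bigl[\mathbf 1_{v\in\cV,\,u\in\cU}\ \Bigl|\sum_j\frac{v_j^2}{\sigma_j^2-st}\Bigr|\Bigr],
\end{equation}
where $y$ and $z$ are independent with densities $\Phi$ and $G$. For $v\in\cV$ the sum has modulus at most $R^2n/\Delta$. Because of the Gaussian summand $z''$, each $z_j$ has density at most $1$.

Let $s\neq0$ and let $j$ attain $\Delta$. Since $(\sigma_j^2-st)v_j=\sigma_jy_j+sz_j$, the event $v\in\cV$ implies $|\sigma_jy_j+sz_j|\leq R\sqrt n\,\Delta$. This has probability at most $C\sqrt n\,\Delta/|s|$.

If $s=0$, then $\Delta=\sigma_1^2$. The event in \eqref{eq:KR} implies $|y_1|\leq R\sqrt n\,\sigma_1$ and $|z_1+ty_1/\sigma_1|\leq3\sqrt n\,\sigma_1$. This has probability at most $Cn\Delta/\eta$.
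\end{proof}

\begin{theorem}[properties of the planted weight]\label{thm:W}
For suitable $C_*$ and $c_*$, all $n\leq k\leq c_*n^2$ and every good $B$:
\begin{enumerate}[label={\rm(W\arabic*)}]
\item\label{W1} \textbf{support:} $\Ws\geq0$, and $\Ws=0$ unless $A$ is singular;
\item\label{W2} \textbf{indistinguishability:} if $p$ is a polynomial of degree at most $k$ in $X$ which is nonnegative on sign matrices, and $\chi\in\{\iota,\psi\}$, then
\[
\bigl|\Ex_X\bigl[p\,(\Ws-W[F,\chi])\bigr]\bigr|\leq\Ex_Xp\,;
\]
\item\label{W3} \textbf{boundedness:} $|W[F,\psi]|\leq Cn^{3/2}\sqrt k$ for every sign matrix $X$.
\end{enumerate}
Moreover, averaging over $B$ as well,
\begin{enumerate}[label={\rm(W\arabic*)},start=4]
\item\label{W4} \textbf{mass:} $\Ex\bigl[\mathbf 1_{B\text{ good}}\,W[F,\iota]\bigr]\geq cn^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
As to \ref{W1}, the functions $G$, $h$ and $J(0)$ are nonnegative, and $\bar v\neq0$ for $v\in\cV$.

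As to \ref{W3}, combine \eqref{eq:F} and Lemma \ref{lem:KR} with $\int h\leq C$ and $\int|\psi(s)||s|^{-1}ds\leq CT$.

As to \ref{W2}, fix $u\in\cU$ and $v\in\cV$, and write $J(\lambda)=\sum_{j<m}J_j\lambda^j$. We have $J(\lambda)=|v|^2\prod_{l<m}(\lambda_l-\lambda)$, where the $\lambda_l\geq0$ are the eigenvalues of the compression of $Y\tp Y$ to $v^\perp$. Their sum is at most $nm$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:J}
|J_j|\,x^j\leq R^2n\,(2n+x)^{m-1}\qquad\text{for all sign matrices $X$ and all $x\geq0$.}
\end{equation}
Put $\Xi:=\theta\bar v\tp+u\varphi\tp$. Apply Fourier inversion to $F$ and $G$, and integrate over $s$ and $t$. The contribution of $(u,v)$ to $W[F,\chi]$ becomes
\begin{equation}\label{eq:fourier}
\sum_{j<m}\frac{(-1)^jJ_j}{(2\pi)^{2m}}\int_E\int_{\R^m}\hat F(\theta)\,\hat\chi^{(j)}(\ip\theta u)\,\hat h^{(j)}(\ip\varphi v)\,\hat G(\varphi)\,e^{\ii\ip\Xi X}\,d\varphi\,d\theta .
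\end{equation}
Every $z\in\Z^n\cap E$ is orthogonal to a sign vector, so its coordinate sum is even. Hence all entries of $X\tp z$ are even. Thus $\theta\mapsto e^{\ii\ip{\theta}{Y\bar v}}$ is a character of the torus $E/\pi M(\Z^n\cap E)$, and
\[
\Lambda\mathbf 1_{\{0\}}(Y\bar v)=(2\pi)^{-m}\int_\Omega e^{\ii\ip\theta{Y\bar v}}\,d\theta .
\]
So the contribution of $(u,v)$ to $\Ws$ is \eqref{eq:fourier} with $\mathbf 1_\Omega$ in place of $\hat F$ and the constant $1$ in place of $\hat\chi$. By \eqref{eq:kernels} and \eqref{eq:Fhat}, the two integrands coincide for $|\theta|\leq T/(3\sqrt n)$, term by term in $j$.

Multiply the remaining parts by $p$ and take $\Ex_X$. Apply Lemma \ref{lem:invisible} to the polynomials $pJ_j$, which have degree at most $2k$ and satisfy $\Ex_X|pJ_j|\leq\max_X|J_j|\cdot\Ex_Xp$. By \eqref{eq:kernels}, and \eqref{eq:J} with $x=Cn$, the difference of the two contributions is at most
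\[
e^{4k}(Cn)^m\,\Ex_Xp\int_{|\theta|>T/(3\sqrt n)}\int\bigl(|\hat F(\theta)|+\mathbf 1_\Omega(\theta)\bigr)e^{-\np\Xi^2/8}\,d\varphi\,d\theta .
\]
The inner integral is over those $\varphi\in[-\beta,\beta]^m$ with $|\ip\varphi v|\leq4\sqrt n$, and these satisfy $|\ip\varphi{\bar v}|\leq5\sqrt n$. The region $\theta\notin\Omega$ has $|\theta|\geq M$, so by \eqref{eq:Fhat} it contributes less than $e^{-n^3}$ to the double integral. By Lemma \ref{lem:freq}, the region $\theta\in\Omega$ contributes at most
\[
\vol(\Omega)e^{-cn^2}+e^{Cn}(C/n)^me^{-cT^2}.
\]
Here $(C/n)^m$ comes from a Gaussian integral in $2m$ dimensions, and it cancels the factor $n^m$ above. Now integrate over $\cU\times\cV$, which has volume at most $C^n$. Since $k\geq n$, the left-hand side of \ref{W2} is at most
\[
e^{Ck}\bigl(e^{-cT^2}+n^{Cn}e^{-cn^2}\bigr)\Ex_Xp ,
\]
with constants independent of $C_*$ and $c_*$. Choosing $C_*$ large and $c_*$ small proves \ref{W2}.

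As to \ref{W4}, let $W^\circ\geq0$ be obtained from $W[F,\iota]$ by replacing $F(Y\bar v)$ with $\gamma(Yv)$. By \eqref{eq:F} and Lemma \ref{lem:KR}, $|W[F,\iota]-W^\circ|\leq Cn$ for every $X$. By Lemma \ref{lem:near}, it therefore suffices to prove that $W^\circ\geq cn^2/\eta$ for nearly singular $A$. As in \eqref{eq:KR}, and in singular bases,
\[
W^\circ\geq\Ex_{y,z}\int h(t)\,\mathbf 1_{v\in\cV,\,u\in\cU}\,\frac{v_1^2}{\sigma_1^2}\,dt,\qquad v_j=\frac{y_j}{\sigma_j},\quad u_j=\frac{z_j+tv_j}{\sigma_j}.
\]
With probability at least $c$, the vector $v$ is as in Lemma \ref{lem:V}. We claim that, independently and with probability at least $c$,
\begin{equation}\label{eq:z}
|z_1|\leq\tfrac18\qquad\text{and}\qquad\sum_{j\geq2}z_j^2/\sigma_j^2\leq n .
\end{equation}
Indeed, $\Ex z_j^2\leq C$, and $\sigma_j^2\geq c_1^2j^2/n$ for $j\geq2$. Let $L$ be a large constant. By Markov's inequality, with probability at least $\frac12$ we have both $\sum_{j>L}z_j^2/\sigma_j^2\leq n/2$ and $\sum_{j\leq L}(z_j')^2\leq CL$. This event is independent of the Gaussians $z_1'',\dots,z_L''$. With probability at least $c$, these make $z_1,\dots,z_L$ small enough for \eqref{eq:z}.

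For such $y$ and $z$, the values of $t$ with $\sqrt n\leq u_1\leq2\sqrt n$ form an interval of length $\sigma_1\sqrt n/v_1\geq\sigma_1/R$. On this interval $|t|\leq1/(4\sqrt n)$. Hence $h(t)\geq\sqrt n$, and $\sum_{j\geq2}u_j^2\leq(1+o(1))n$, so that $u\in\cU$. Thus
\[
W^\circ\geq c\cdot\sqrt n\cdot\frac{\sigma_1}R\cdot\frac n{\sigma_1^2}\geq\frac{cn^2}\eta .\qedhere
\]
\end{proof}

\section{Connection to the singularity probability}

\subsection{The lower bound}

\begin{proof}[Proof of \ref{S2}]
The condition $1\leq k\leq cn^2$ forces $n$ to be large if $c$ is small. Since $\Sing(n,k)$ is nonincreasing in $k$, we may assume $n\leq k\leq c_*n^2$. Let $p$ be as in \ref{K1}, and fix a good $B$. Use \ref{W2} for the constant polynomial $1$, then \ref{W1}, and then \ref{W2} and \ref{W3} for $p$. This gives
\[
\Ex_XW[F,\iota]-1\leq\Ex_X\Ws\leq\Ex_X[p\,\Ws]\leq Cn^{3/2}\sqrt k\;\Ex_Xp .
\]
Average over the good $B$. By \ref{W4} and $p\geq0$ we get $cn^2\leq Cn^{3/2}\sqrt k\;\Ex p$, so $\Ex p\geq c\sqrt{n/k}$.
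\end{proof}

\subsection{The matching upper bound}

Statement \ref{S1} is the case $x=0$ of the following proposition. Its proof uses a Fej\'er-type polynomial, as is customary in moment problems.

\begin{proposition}[least singular value]
If $\mu$ is $k$-wise independent and $1\leq k\leq n^2$, then $\Prob_\mu[\sqrt n\,\sigma_1(A)\leq x]\leq C(x+\sqrt{n/k})$ for all $x\geq0$.
\end{proposition}
\begin{proof}
We may assume that $n$ is large, $k\geq n$ and $x\leq1$. It suffices to treat $x=\sqrt{n/k}$, since for larger $x$ we can replace $k$ with $\lfloor n/x^2\rfloor$.

Let $D$ be the largest odd integer not exceeding $k/2+1$. Put $L:=C_0\sqrt k$ with $C_0$ large, and $\rho:=L/D$. Let $Q(s):=\rho\,\mathrm T_D(s/L)/s$, where $\mathrm T_D$ is the Chebyshev polynomial. Then $Q$ is an even polynomial, and
\[
|Q(s)|\geq\tfrac12\text{ on }[0,\rho/2],\quad|Q(s)|\leq\min(1,\rho/s)\text{ on }[0,L],\quad|Q(s)|\leq(2s/L)^D\text{ for }s\geq L .
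\]
The function $p(A):=\sum_jQ(\sigma_j(A))^2$ is a polynomial of degree at most $k$ in the entries of $A$. Since $\rho/2\geq k^{-1/2}$, the probability in question is at most $4\Ex_\mu p=4\Ex p$.

Let $N(s)$ be the number of singular values of $A$ in $[0,s]$. By the minimax principle and \ref{K4}, $\Prob[N(s)\geq j]\leq\min(1,(Cs\sqrt n/j)^j)+e^{-cn}$. Summing over $j$ gives $\Ex N(s)\leq Cs\sqrt n+ne^{-cn}$. Using \ref{K3} for the singular values above $L$, we obtain
\[
\Ex p\leq\int_\rho^\infty\frac{2\rho^2}{s^3}\,\Ex N(s)\,ds+n\sum_{l\geq0}2^{2D(l+2)}e^{-c4^lL^2}\leq C\rho\sqrt n+2ne^{-cn}\leq C\sqrt{n/k}.\qedhere
\]
\end{proof}

\subsection{The exponential range}

Conditioning on all rows but one is not available under limited independence. We use instead a union bound over kernel vectors which loses only a factor $e^{o(n)}$, and which can be written in terms of the characters in Lemma \ref{lem:fooled}. Measuring the set of structured vectors by choosing a vector at random follows the spirit of \cite{Ti}.

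\begin{proof}[Proof of Theorem \ref{thm:exp}]
Put $\kappa:=1-\frac2\pi$. After renaming $\varepsilon$, assume that $k\geq(\kappa+4\varepsilon)n^2$ and $\varepsilon\leq0.01$. Let $\mu$ be $k$-wise independent, and put $\zeta:=\varepsilon^2/20$.

\textsl{Step 1: two typical properties.} The polynomial $\det(A\tp A+\lambda I)$ has degree at most $2n$ in $A$. By the Cauchy--Binet formula, its mean is $n!\sum_j\binom nj\lambda^j/j!\leq n!\,e^{2\sqrt{n\lambda}}$. By Markov's inequality and Lemma \ref{lem:tame}, we may discard an exponentially small event and assume that $A$ is tame and
\begin{equation}\label{eq:det}
\det(A\tp A+n^{7/8}I)\leq n!\,e^{\zeta n/2}.
\end{equation}

\textsl{Step 2: classes of vectors.} For $v\in\R^n$ and $\theta\in\R$ put $d(\theta,v):=\frac1n\sum_j(1-|\cos\theta v_j|)$. By the Fourier series of $|\cos|$, its mean for a standard Gaussian $v$ is
\[
d_*(\theta)=\kappa-\frac4\pi\sum_{l\geq1}\frac{(-1)^{l+1}e^{-2l^2\theta^2}}{4l^2-1}.
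\]
Hence $d_*\leq\kappa$, and $d_*(\theta)\geq0.3$ for $|\theta|\geq1$. Also $d_*(a\theta)-d_*(\theta)=O(1/n)$, uniformly in $\theta$ and $a\in[1-\frac1n,1]$. Put $\Delta_\Theta(v):=\max_{|\theta|\leq\Theta}|d(\theta,v)-d_*(\theta)|$. Here $\Theta$ ranges over $2,4,8,\dots,\Theta_*$, where $\Theta_*$ is the largest power of two not exceeding $e^{\zeta n}$.

Let $\cD$ be the set of $v$ with $|v|\leq2\sqrt n/\delta$ for which there is a set $S$ of $n-\lfloor n/\log n\rfloor$ coordinates with
\[
\bigl||v_S|/\sqrt n-1\bigr|\leq n^{-1/20}\qquad\text{and}\qquad\max_{j\in S}|v_j|\leq\log n .
\]
Let $\cD_2:=\cD$, and $\cD_\Theta:=\{v\in\cD\colon\Delta_{\Theta/2}(v)\leq3\varepsilon\}$ for $\Theta\geq4$. Let $\cD_\Theta':=\{v\in\cD_\Theta\colon\Delta_\Theta(v)\geq\varepsilon\}$. With $V:=(2\pi e)^{n/2}$ we have
\begin{equation}\label{eq:vol}
\vol(\cD)\leq e^{o(n)}V,\qquad\vol(\cD_\Theta')\leq\Theta\,e^{-\varepsilon^2n+o(n)}V .
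\end{equation}
Indeed, the choices of $S$ and $v_{S^c}$ contribute a factor $e^{o(n)}$, and the standard Gaussian density at $v_S$ is at least $e^{-o(n)}/V$. If $v\in\cD_\Theta'$, then for some $\theta\in\frac1n\Z\cap[0,\Theta]$ the average of $1-|\cos\theta v_j|$ over $j\in S$ differs from $d_*(\theta)$ by at least $0.9\varepsilon$. For each $\theta$ this has Gaussian probability at most $e^{-\varepsilon^2n}$, by Hoeffding's inequality.

\textsl{Step 3: a test function.} Given $\Theta$, put $\tau:=\frac13\Theta n^{-3/8}$, $b:=\Theta n^{-1/4}$, $L:=\lfloor n^{1/4}\rfloor$ and $\tau':=\tau\sqrt{3/(2L)}$. Define
\[
f(y):=\Bigl(\frac{\sin\tau'y}{\tau'y}\Bigr)^{2L},\qquad\Phi_\Theta(v):=\prod_{i=1}^nf((Av)_i)\geq0 .
\]
Then $f(y)=(1+o(1))e^{-\tau^2y^2/2}$ uniformly for $\tau|y|\leq\log n$, and $\int f=(1+o(1))\sqrt{2\pi}/\tau$. Moreover, $f$ is the characteristic function of a sum of $2L$ uniform variables. This sum lies in $[-b,b]$, and its density is at most $\frac1{2\pi}\int f$.

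Let $v\in\cD_\Theta$. We claim that
\begin{equation}\label{eq:char}
d(\theta,v)\leq\kappa+3\varepsilon\ \text{ for }|\theta|\leq b,\qquad\int_{-b}^b\prod_j|\cos\theta v_j|\,d\theta\leq(1+o(1))\sqrt{2\pi/n}.
\end{equation}
For $|\theta|\leq2n^{-1/4}$ we have $d(\theta,v)=o(1)$, and the product is at most $e^{-\theta^2|v_S|^2/2}$. This settles the case $\Theta=2$. For $\Theta\geq4$ the first claim holds by the definition of $\cD_\Theta$. Furthermore $d(\theta,v)\geq\frac14$ for $1\leq|\theta|\leq\Theta/2$, so there the product is at most $e^{-n/4}$. For $2n^{-1/4}\leq|\theta|\leq1$ put $l:=\lceil1/|\theta|\rceil$. Then
\[
\sum_j\sin^2\theta v_j\geq l^{-2}\sum_j\sin^2l\theta v_j\geq l^{-2}n\,d(l\theta,v)\geq c\sqrt n ,
\]
so there the product is at most $e^{-c\sqrt n}$. This proves \eqref{eq:char}.

Now $\Phi_\Theta(v)$ is an average of characters $e^{\ii\ip{\theta v\tp}{A}}$ with $\theta\in[-b,b]^n$. By the first part of \eqref{eq:char}, Lemma \ref{lem:fooled} applies to each of them. By the second part, $\Ex f((Av)_i)\leq(1+o(1))/(\tau\sqrt n)$. Since $\tau\leq e^{\zeta n}$, it follows that for $v\in\cD_\Theta$,
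\begin{equation}\label{eq:mean}
\Ex_\mu\Phi_\Theta(v)\leq\Ex\Phi_\Theta(v)+e^{-\varepsilon^2n^2/10}\leq e^{o(n)}(\tau\sqrt n)^{-n}.
\end{equation}

\textsl{Step 4: a kernel vector makes the test large.} Let $Ax=0$ and $\rho:=3n^{-1/16}/\Theta$, so that $(\tau\rho)^{-2}=n^{7/8}$. Let $Q_\Theta(x)$ be the cube with centre $x$ and half-width $\rho\log n$. Let $g$ be a centred Gaussian vector with covariance $(\tau^2A\tp A+\rho^{-2}I)^{-1}$. The coordinates of $g$ have variance at most $\rho^2$, and those of $Ag$ have variance at most $\tau^{-2}$. So with probability at least $\frac12$ we have $x+g\in Q_\Theta(x)$ and $\tau|(Ag)_i|\leq\log n$ for all $i$. By \eqref{eq:det} and Stirling's formula,
\begin{equation}\label{eq:cube}
\int_{Q_\Theta(x)}\Phi_\Theta\geq\frac{e^{-o(n)}(2\pi)^{n/2}}{\tau^n\det(A\tp A+n^{7/8}I)^{1/2}}\geq e^{-\zeta n/4-o(n)}\,V(\tau\sqrt n)^{-n}.
\end{equation}

\textsl{Step 5: the union bound.} Suppose that $A$ is singular. A nonzero kernel vector $x$ is spread. Let $S$ be the complement of its $\lfloor n/\log n\rfloor$ coordinates of largest modulus, and scale $x$ so that $|x_S|=\sqrt n$. Then $|x|\leq\sqrt n/\delta$, and $|x_j|\leq C\sqrt{\log n}$ for $j\in S$. So $Q_\Theta(ax)\subseteq\cD$ for all $a\in[1-\frac1n,1]$. On these cubes $\Delta_\Theta$ varies by $o(1)$, because $\Theta\rho\log n=o(1)$.

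Suppose first that $\Delta_\Theta(x)>2\varepsilon$ for some $\Theta$, and take the least such $\Theta$. Then $Q_\Theta(x)\subseteq\cD_\Theta'$. Apply Markov's inequality to $\int_{\cD_\Theta'}\Phi_\Theta$. By \eqref{eq:vol}, \eqref{eq:mean} and \eqref{eq:cube}, this case has probability at most
\[
\sum_\Theta\Theta\,e^{\zeta n/4-\varepsilon^2n+o(n)}\leq e^{-\zeta n}.
\]

Otherwise $\Delta_{\Theta_*}(x)\leq2\varepsilon$. Take $a\in[1-\frac1n,1]$ in steps of $1/\Theta_*$. Since $\max_j|x_j|\geq1$, the cubes $Q_{\Theta_*}(ax)$ are disjoint. There are at least $\Theta_*/n$ of them. They lie in $\cD_{\Theta_*}$, because $d(\theta,ax)=d(a\theta,x)$. Markov's inequality for $\int_{\cD_{\Theta_*}}\Phi_{\Theta_*}$ bounds the probability of this case by $e^{\zeta n/4+o(n)}/\Theta_*\leq e^{-\zeta n/2}$. This completes the proof.
\end{proof}

\section{Concluding questions}

\subsection{Where is the second transition?}
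Theorems \ref{thm:main} and \ref{thm:exp} leave open the range between $cn^2$ and $(1-\frac2\pi)n^2$. The constant $1-\frac2\pi$ is the mean of $1-|\cos|$, which is what Lemma \ref{lem:fooled} requires per entry when the frequencies are equidistributed. Does $\Sing(n,k)$ keep the order $n^{-1/2}$ at $k=(1-\frac2\pi-\varepsilon)n^2$ for every small $\varepsilon>0$?

\subsection{Can singularity be certain?}
Theorem \ref{thm:main} gives an $n$-wise independent sign matrix which is singular with probability bounded away from zero. Is there $c>0$ such that $\Sing(n,\lfloor cn\rfloor)=1$ for all large $n$?

\subsection{When does the base $\frac12$ appear?}
The exponent in Theorem \ref{thm:exp} is small. Is there a constant $\lambda<1$ such that $\Sing(n,\lceil\lambda n^2\rceil)=(\frac12+o(1))^n$?

\end{document}
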